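# Convexity Does Not Imply SOS-Convexity for Separable Plus Biquadratic Forms of Size $n\times 2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convexity of a quartic form is NP-hard to decide, whereas sos-convexity can be tested by semidefinite programming. The main theorem of Naskar and Singh (arXiv:2607.23476) asserts that the two properties coincide for separable plus biquadratic (SPBQ) forms of size $n\times2$. That theorem cannot be proved as stated, because it is false for every $n\ge2$. We give a counterexample in four variables and verify it by hand, using the Cauchy–Schwarz inequality and evaluation at two points. We also prove the remaining case $n=1$ directly, and we prove the equivalence in every size when the biquadratic part is diagonal. Without a restriction on the biquadratic part, the equivalence holds in size $n\times m$ exactly when $n+m\le3$.

## 1. Introduction

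A real form is *positive semidefinite* (psd) if it takes no negative value, and it is a *sum of squares* (sos) if it equals $\sum_k g_k^2$ for some forms $g_k$. Hilbert [9] showed that the two notions agree for binary forms, quadratic forms and ternary quartics, and that they differ in all larger cases.

The same question can be asked about convexity. Following Helton and Nie [8], a polynomial $f$ is *sos-convex* if its Hessian factors as $H_f=M^TM$ for a polynomial matrix $M$, or equivalently if $z^TH_fz$ is sos. This condition implies convexity and can be tested by a semidefinite program, while convexity itself is NP-hard to decide for quartics [3]. Ahmadi and Parrilo found the first convex form that is not sos-convex [4], and later a quartic example in four variables [5]. Four is the minimum for quartic forms, by a theorem of Ahmadi, Blekherman and Parrilo [1].

Building on the work of Ahmadi, Dibek and Hall [2] on separable plus quadratic polynomials, Naskar and Singh [10] introduced the following class.

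**Definition 1.** An *SPBQ form of size $n\times m$* is a form
$$
f(x,y)=\sum_{i=1}^n\alpha_ix_i^4+\sum_{j=1}^m\beta_jy_j^4+b(x,y),
$$
where $b$ is *biquadratic*, that is, a linear combination of monomials $x_ix_ky_jy_l$. We assume throughout that $\alpha_i,\beta_j\ge0$, which is necessary for convexity.

Their main result [10, Theorem 2.1] states that, for every $n$, an SPBQ form of size $n\times2$ is convex if and only if it is sos-convex. **This statement is false.** We show that
$$
6\,(x_1^4+x_2^4+y_1^4+y_2^4)+(3x_1^2+2x_1x_2+3x_2^2)(3y_1^2+2y_1y_2+3y_2^2)
$$
is convex but not sos-convex. In place of a simpler proof, we therefore give a short disproof, together with a proof of the corrected statement. No result of [10] is used.

We write $z=(u,v)\in\mathbb R^n\times\mathbb R^m$ and
$$
h_f=z^TH_f(x,y)z=\frac{d^2}{dt^2}f(x+tu,\,y+tv)\Big|_{t=0}.
$$
Thus $f$ is convex exactly when $h_f$ is psd, and
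$$
h_f=12\sum_i\alpha_ix_i^2u_i^2+12\sum_j\beta_jy_j^2v_j^2+h_b. \tag{1}
$$
For a quadratic form $P$, let $P(\cdot,\cdot)$ be the symmetric bilinear form with $P(x,x)=P(x)$. If $b=P(x)Q(y)$, the product rule gives
$$
h_b=2P(u)Q(y)+2P(x)Q(v)+8P(x,u)Q(y,v). \tag{2}
$$

Section 2 states the corrected theorem and proves its positive part. Section 3, which can be read independently, contains the counterexamples. Section 4 records what this means for optimization.

## 2. For Which Sizes Does Convexity Imply SOS-Convexity?

The corrected theorem is as follows.

**Theorem 1.** *Let $n,m\ge1$. Convexity and sos-convexity are equivalent for all SPBQ forms of size $n\times m$ if and only if $n+m\le3$. In particular, they are equivalent in size $n\times2$ if and only if $n=1$.*

Since $x$ and $y$ can be exchanged, the "if" part concerns only the sizes $1\times2$ and $1\times1$. These are covered by the next two propositions. The first is a special case of the theorem of [1] on ternary quartics, but it has a short direct proof. We use the minimax theorem [11]: if $\Phi$ is affine in each of two variables, each ranging over a nonempty compact convex set in a Euclidean space, then $\max\min\Phi=\min\max\Phi$.

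**Proposition 2.** *Every convex SPBQ form of size $1\times2$ is sos-convex.*

*Proof.* Write $f=\alpha x^4+\beta_1y_1^4+\beta_2y_2^4+x^2\,y^TBy$, with $B$ a symmetric $2\times2$ matrix. Put $s=xv+uy$ and $r=xv-uy$. Then $s_j^2-r_j^2=4xuy_jv_j$, and (2) gives $h_b=3s^TBs-r^TBr$.

For $\theta$ in the closed unit disc of $\mathbb R^2$, let $D_\theta$ be the diagonal matrix with entries $6\sqrt{\alpha\beta_j}\,\theta_j$. Then
$$
\begin{aligned}
h_f={}&12\sum_{j=1}^2\big(\sqrt{\beta_j}\,y_jv_j+\sqrt\alpha\,\theta_jxu\big)^2+12\alpha(1-\|\theta\|^2)x^2u^2\\
&+s^T(3B-D_\theta)s+r^T(D_\theta-B)r .
\end{aligned}
$$
It therefore suffices to find $\theta$ with $B\preceq D_\theta\preceq3B$. Equivalently, we need one $\theta$ for which
$$
\Phi(\theta;S,R)=\operatorname{tr}\big((3B-D_\theta)S\big)+\operatorname{tr}\big((D_\theta-B)R\big)
$$
is nonnegative for all $S,R\succeq0$ with $\operatorname{tr}(S+R)\le1$. By the minimax theorem, it is enough to show that $\max_\theta\Phi\ge0$ for each such pair $(S,R)$.

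The off-diagonal entries of $S$ and $R$ enter $\Phi$ only through $2B_{12}(3S_{12}-R_{12})$, which does not involve $\theta$. We may thus move $S_{12}$ to one of the endpoints $\pm\sqrt{S_{11}S_{22}}$, and likewise $R_{12}$, without increasing $\Phi$ for any $\theta$. So we may assume that $S=\sigma\sigma^T$ and $R=\rho\rho^T$ with $\sigma,\rho\in\mathbb R^2$. Setting $W=\sum_j\beta_j(\sigma_j^2-\rho_j^2)^2$, we get
$$
\max_\theta\Phi=3\sigma^TB\sigma-\rho^TB\rho+6\sqrt{\alpha W}. \tag{3}
$$
For $t>0$, evaluate $h_f$ at $x=u=t$, $v=(\sigma+\rho)/(2t)$, $y=(\sigma-\rho)/(2t)$. Convexity gives
$$
0\le 3\sigma^TB\sigma-\rho^TB\rho+12\alpha t^4+\tfrac34Wt^{-4}.
$$
The infimum of the right side over $t>0$ is (3), also when $\alpha W=0$. Hence (3) is nonnegative. $\square$

**Proposition 3.** *In every size $n\times m$, a convex SPBQ form with diagonal biquadratic part $b=\sum_{i,j}b_{ij}x_i^2y_j^2$ is sos-convex.*

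*Proof.* Put $\xi_i=x_iu_i$ and $\eta_j=y_jv_j$. By (1) and (2),
$$
h_f=2\sum_{i,j}b_{ij}(x_iv_j+u_iy_j)^2+G(\xi,\eta),
$$
where
$$
G(\xi,\eta)=12\sum_i\alpha_i\xi_i^2+12\sum_j\beta_j\eta_j^2+4\sum_{i,j}b_{ij}\xi_i\eta_j .
$$
Taking $x=e_i$, $v=e_j$, $u=0$, $y=0$ shows that $b_{ij}\ge0$. Taking $u=x$, $v=-y$ shows that $G(\xi,-\eta)\ge0$ whenever $\xi$ and $\eta$ have nonnegative entries. For arbitrary $\xi,\eta$ it follows that $G(\xi,\eta)\ge G(|\xi|,-|\eta|)\ge0$, with absolute values taken entrywise. So $G$ is a psd quadratic form, and $h_f$ is sos. $\square$

## 3. Convex SPBQ Forms That Are Not SOS-Convex

The four-variable quartic of Ahmadi and Parrilo was found by semidefinite programming. They also give an example obtained without a computer, in six variables [5, Section 4]. It comes from the construction of [3], which makes a biquadratic form convex by adding large quartic terms in $x$ alone and in $y$ alone. We borrow that idea. In [3], however, the added terms are not separable, and sos-convexity fails because the biquadratic form is not sos. Our biquadratic forms are sos, so a different obstruction is needed.

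### 3.1. Size $2\times2$

Let $A(x)=3x_1^2+2x_1x_2+3x_2^2$, which is positive definite, and let
$$
F_K(x,y)=K(x_1^4+x_2^4+y_1^4+y_2^4)+A(x)A(y).
$$
The form in the introduction is $F_6$.

**Theorem 4.** *The form $F_K$ is convex for $K\ge16/3$.*

*Proof.* Put
$$
N_1=\sqrt{A(x)A(u)},\quad R_1=|A(x,u)|,\quad N_2=\sqrt{A(y)A(v)},\quad R_2=|A(y,v)|.
$$
By Cauchy–Schwarz, $R_k\le N_k$ for $k=1,2$. The vector $\bar u=(u_2,u_1)$ satisfies $A(\bar u)=A(u)$ and
$$
8\,x^Tu=3A(x,u)-A(x,\bar u).
$$
Applying Cauchy–Schwarz to the last term, and arguing in the same way for $y$ and $v$, we obtain
$$
8|x^Tu|\ge3R_1-N_1,\qquad 8|y^Tv|\ge3R_2-N_2. \tag{4}
$$

The separable terms in (1) add up to at least
$$
6K\big((x^Tu)^2+(y^Tv)^2\big)\ge12K\,|x^Tu|\,|y^Tv|\ge64\,|x^Tu|\,|y^Tv|.
$$
The first two terms of (2) add up to at least $4N_1N_2$, by the arithmetic–geometric mean inequality. Therefore
$$
h_{F_K}\ge64\,|x^Tu|\,|y^Tv|+4N_1N_2-8R_1R_2 .
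$$
If $2R_1\le N_1$ or $2R_2\le N_2$, then $8R_1R_2\le4N_1N_2$ and we are done. Otherwise both right sides in (4) are positive, so
$$
\begin{aligned}
h_{F_K}&\ge(3R_1-N_1)(3R_2-N_2)+4N_1N_2-8R_1R_2\\
&=(3N_1-R_1)(3N_2-R_2)-4N_1N_2 .
\end{aligned}
$$
This is nonnegative because $3N_k-R_k\ge2N_k$. $\square$

The constant is sharp, since $h_{F_K}=48K-256$ at $x=u=y=-v=(1,1)$.

The next proof starts by discarding monomials that cannot occur in any square. This device appears in Choi's work [7], and it is applied to an SPBQ form of size $3\times3$ in [10, Section 3].

**Theorem 5.** *If an SPBQ form $f$ of any size is sos-convex, then there is a diagonal form $d=\sum_{i,j}d_{ij}x_i^2y_j^2$ such that*
$$
b(x,y)\le d(x,y)\le3\,b(x,y)\qquad\text{for all }x,y. \tag{5}
$$
*Consequently, $F_K$ is not sos-convex for any $K$.*

*Proof.* Suppose that $H_f=M^TM$. The diagonal entries of $H_f$ are quadratic forms, so the entries of $M$ are linear forms. Thus $h_f=\sum_k\ell_k^2$, where each $\ell_k$ is bilinear in $(x,y)$ and $(u,v)$.

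The coefficient of $x_i^2u_l^2$ in $h_f$ is the sum of the squares of the coefficients of $x_iu_l$ in the $\ell_k$. Every monomial of $h_b$ has degree exactly two in $(x,u)$, so by (1) this coefficient is zero for $i\ne l$. Hence no $\ell_k$ contains $x_iu_l$ with $i\ne l$. Likewise, none contains $y_jv_l$ with $j\ne l$. We can therefore write $\ell_k=p_k+t_k+q_k$, where
$$
p_k\in\operatorname{span}\{x_iu_i\},\qquad t_k\in\operatorname{span}\{x_iv_j,\ u_iy_j\},\qquad q_k\in\operatorname{span}\{y_jv_j\}.
$$
These three parts have degrees $2$, $1$ and $0$ in $(x,u)$. Comparing the terms of degree two in $(x,u)$ in $h_f=\sum_k\ell_k^2$ gives
$$
h_b=\sum_kt_k^2+2\sum_kp_kq_k\ \ge\ 2\sum_kp_kq_k=4\sum_{i,j}d_{ij}\,x_iu_iy_jv_j \tag{6}
$$
for some constants $d_{ij}$.

Since $b(x+tx,\,y\pm ty)=(1+t)^2(1\pm t)^2\,b(x,y)$, we have $h_b=12b$ when $(u,v)=(x,y)$, and $h_b=-4b$ when $(u,v)=(x,-y)$. In these two cases (6) reads $12b\ge4d$ and $-4b\ge-4d$. This proves (5).

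For $F_K$, the biquadratic part equals $64$ at $x=y=(1,1)$ and $16$ at $x=y=(1,-1)$. A diagonal form takes the same value at these two points, so (5) would give $64\le3\cdot16$, which is false. $\square$

Theorems 4 and 5 together disprove [10, Theorem 2.1].

**Remark.** The argument in [10] asserts that if some cross term of $h_f$ cannot be absorbed into squares, then a $2\times2$ principal minor of $H_f$ takes a negative value. The inequality needed for this is stated there but not derived, and this is the step that fails. The form $h_{F_6}$ is not sos, yet every principal minor of $H_{F_6}$ is nonnegative everywhere.

### 3.2. The Remaining Sizes

The equivalence is not restored by taking only one $y$-variable.

**Proposition 6.** *Let $C(x)=6(x_1^2+x_2^2+x_3^2)+5(x_1x_2+x_1x_3+x_2x_3)$. For all sufficiently large $K$, the form*
$$
E_K=K(x_1^4+x_2^4+x_3^4+y^4)+C(x)\,y^2
$$
*is convex but not sos-convex.*

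*Proof.* Put $p=vx$, $q=yu$ and $T(p,q)=C(p)+C(q)+4C(p,q)$. By (1), (2) and the inequality $(x_iu_i)^2+\frac13(yv)^2\ge|p_iq_i|$,
$$
\tfrac12h_{E_K}\ge6K\sum_{i=1}^3|p_iq_i|+T(p,q). \tag{7}
$$
We claim that $T(p,q)>0$ whenever $p$ and $q$ have disjoint supports and are not both zero. If one of them is zero, this holds because $C(x)=\frac72\|x\|^2+\frac52(x_1+x_2+x_3)^2$. Otherwise, by symmetry, we may take $p=(p_1,p_2,0)$ and $q=(0,0,q_3)$. Then
$$
T=\tfrac74(p_1-p_2)^2+\tfrac{17}4(p_1+p_2)^2+10(p_1+p_2)q_3+6q_3^2,
$$
which is positive definite since $10^2<17\cdot6$.

By the claim, $\sum_i|p_iq_i|$ has a positive lower bound on the compact subset of the unit sphere of $\mathbb R^6$ where $T\le0$. For large $K$, the right side of (7) is therefore nonnegative on the sphere, and by homogeneity everywhere. So $E_K$ is convex.

If $E_K$ were sos-convex, (5) would give $C(x)\le\sum_id_ix_i^2\le3C(x)$ for some $d_1,d_2,d_3$. The point $(1,1,1)$ gives $d_1+d_2+d_3\ge33$. The points $e_i-e_j$ with $i<j$ give $d_i+d_j\le21$, and adding these three inequalities yields $66\le63$, a contradiction. $\square$

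*Proof of Theorem 1.* Sos-convexity always implies convexity, and Propositions 2 and 3 give the converse when $n+m\le3$. Suppose that $n+m\ge4$ and, without loss of generality, that $n\ge m$. If $m\ge2$, start from $F_6$. If $m=1$, then $n\ge3$, and we start from $E_K$ with $K$ large. Add the fourth powers of the unused variables. The result is a convex SPBQ form of size $n\times m$. Its biquadratic part is unchanged, so (5) still fails and the form is not sos-convex. $\square$

The unused variables are not the cause of the failure. For $n,m\ge2$, add to $F_6$ the convex form $\frac1{12}\sum_{i,j}\big((x_i+y_j)^4+(x_i-y_j)^4\big)$. The biquadratic part becomes $A(x_1,x_2)A(y_1,y_2)+\|x\|^2\|y\|^2$, which is positive whenever $x\ne0$ and $y\ne0$. The two points used in Theorem 5, padded with zeros, still violate (5), since $68>3\cdot20$.

## 4. Consequences for Optimization

A weaker algebraic property does hold in size $n\times2$ for every $n$: a convex SPBQ form is itself sos. Both ingredients already appear in [10]. Setting $y=0$ and $u=0$ gives $h_f=2b(x,v)$, so convexity forces $b$ to be psd. Calderón's theorem [6] states that a psd biquadratic form of size $n\times2$ is a sum of squares of bilinear forms. Hence $f$ is sos, and arguments that need only this fact are unaffected.

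The situation is different when convexity is a constraint on an unknown form, as in convex regression. By Theorem 1, for every $n\ge2$ the sos-convex SPBQ forms of size $n\times2$ make up a strictly smaller cone than the convex ones. Replacing convexity by sos-convexity is then a restriction of the problem. By Proposition 3, it is an exact reformulation if the biquadratic part is required to be diagonal.

## 5. Conclusion

The equivalence of convexity and sos-convexity claimed in [10] for SPBQ forms of size $n\times2$ holds for $n=1$ and fails for every $n\ge2$. Sos-convexity forces a diagonal form to lie between $b$ and $3b$, however large the separable part is, and convexity does not. In general, the equivalence holds for all forms of size $n\times m$ precisely when $n+m\le3$, and it holds in every size for diagonal biquadratic parts.
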